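# A SHORT PROOF THAT DEGREE BUCKETING APPROXIMATES HIERARCHICAL CLUSTERING ON WELL-CLUSTERED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta's cost is a standard objective for hierarchical clustering (HC). Anonymous (2026) showed that, if a graph can be partitioned into $k$ clusters of inner conductance at least $\phi_{\rm in}$, then a tree built in linear time from the degrees alone is a $149k/\phi_{\rm in}$-approximation. We give a short, self-contained proof of this theorem, which also lowers the ratio of the same algorithm to $6k/\phi_{\rm in}$. The proof compares both the algorithm's cost and the optimum with the sum $\sum_r r\,d_r$, where $d_r$ is the $r$-th largest degree. Each comparison is a single counting argument. The improved ratio also holds in the fully dynamic setting, with $O(1)$ worst-case update time.

## 1 INTRODUCTION

A hierarchical clustering splits a data set repeatedly until only single points remain. For data given as a similarity graph, Dasgupta (2016) proposed to charge each edge its weight times the size of the smallest cluster containing both endpoints. Under the Small Set Expansion Hypothesis, this cost is hard to approximate within any constant factor (Charikar & Chatziafratis, 2017), which has directed attention to graphs with additional structure.

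For graphs that can be partitioned into a few internally well-connected clusters, Anonymous (2026) found that the degrees already determine a good tree. This paper gives a direct explanation of that fact.

### 1.1 RELATED WORK

Charikar & Chatziafratis (2017) obtained an $O(\sqrt{\log n})$-approximation for general graphs. They view a tree as a sequence of partitions, where level $t$ consists of the maximal subtrees with at most $t$ leaves, and write the cost as a sum over the levels (their Claim 2.1). We borrow this identity, and their step of intersecting a level with a vertex set and adding up the cuts of the resulting pieces.

Manghiuc & Sun (2021) showed that a tree built from the sorted degrees is an $O(1/\Phi^4)$-approximation on graphs of conductance $\Phi$. They also gave an $O(1)$-approximation for well-clustered graphs, based on a graph decomposition. Their Lemma 3.5 uses the standard device of applying conductance to every part of a partition except a heavy one, and we use it too. Laenen et al. (2023) reached nearly-linear time by combining spectral clustering with degree buckets, and one of their algorithms joins the buckets in a caterpillar.

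The closest work is Anonymous (2026), to whom the algorithm and both theorems below are due, apart from the constant. We know of no earlier proof of these theorems other than theirs.

### 1.2 OUR CONTRIBUTION

Our contribution is the analysis. For the degree sequence $d_1\ge\dots\ge d_n$ and the algorithm's tree $T$, we show that

$$\mathsf{COST}_G(T)\;\le\;3\sum_{r=1}^n r\,d_r\;\le\;\frac{6k}{\phi_{\rm in}}\,\mathsf{OPT}_G .$$

The first inequality holds in every graph, and comes from charging each edge to its endpoint of lower degree. For the second, level $t$ of any tree breaks the clusters into pieces of at most $t$ vertices. Every piece except the heaviest in its cluster has a cut of weight at least $\phi_{\rm in}$ times its volume. Thus all but at most $kt$ vertices pay in proportion to their degrees at level $t$, and summing over $t$ gives the bound.

## 2 PRELIMINARIES

### 2.1 NOTATION

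Throughout, $G=(V,E,w)$ is an undirected graph with $n$ vertices, $m$ edges, positive weights and no loops. We write $w(F)$ for the weight of an edge set $F$, and $w(A,B)$ for the weight of the edges between disjoint vertex sets $A$ and $B$. The weighted degree of $v$ is $d_v$, and $\mathrm{vol}(A)\triangleq\sum_{v\in A}d_v$. A set $S$ has *inner conductance at least $\phi$* if

$$w(P,S\setminus P)\ \ge\ \phi\cdot\min\{\mathrm{vol}(P),\mathrm{vol}(S\setminus P)\}\qquad\text{for all }P\subseteq S. \tag{1}$$

In the analysis we name the vertices $1,\dots,n$ so that $d_1\ge\dots\ge d_n$. The algorithm does not compute this order.

Running times follow the conventions of Anonymous (2026). Any two positive degrees are within a factor $\mathrm{poly}(n)$ of each other. Reading an edge weight, arithmetic, and evaluating $\lfloor\log_2(\cdot)\rfloor$ take constant time, and a machine word has $\Omega(\log n)$ bits. The approximation ratio does not depend on these conventions.

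### 2.2 HIERARCHICAL CLUSTERING

An HC tree of $G$ is a rooted binary tree $T$ with leaf set $V$. A *subtree* consists of a node and all its descendants, and $T[u\vee v]$ is the smallest subtree containing $u$ and $v$. Dasgupta's cost and its optimum are

$$\mathsf{COST}_G(T)\triangleq\sum_{\{u,v\}\in E}w(u,v)\,\bigl|\mathsf{leaves}(T[u\vee v])\bigr|,\qquad \mathsf{OPT}_G\triangleq\min_T\mathsf{COST}_G(T).$$

## 3 THE ALGORITHM IN THE STATIC SETTING

This section proves the main theorem of Anonymous (2026), with 6 in place of 149.

**Assumption 1.** *The set $V$ has a partition into clusters $S_1,\dots,S_k$, each of inner conductance at least $\phi_{\rm in}\in(0,1]$.*

**Theorem 1.** *For every graph $G$ satisfying Assumption 1, the algorithm of Section 3.2 takes $O(m+n)$ time and returns an HC tree $T$ with*

$$\mathsf{COST}_G(T)\le\frac{6k}{\phi_{\rm in}}\,\mathsf{OPT}_G .$$

The normalization $\phi_{\rm in}\le1$ is implicit in the original statement. A cut weighs no more than the volume of either side, so (1) forces $\phi_{\rm in}\le 1$ whenever some cluster has two vertices of positive degree. Otherwise (1) is vacuous.

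### 3.1 SIGNIFICANCE OF THE NEW PROOF

**Comparison with Anonymous (2026).** The original proof bounds the optimum through four lemmas (their Lemmas 2–5). It restricts the optimum to each cluster, redistributes the cost among the leaves, finds a $1/3$–$2/3$ separator in the tree for each bucket of each cluster, and derives a bound for each such bucket. Buckets with one vertex are handled separately, and the clusters are recombined by Cauchy–Schwarz. The upper bound then treats edges within and between buckets separately, the latter by AM–GM and a geometric series.

The proof below needs none of these steps. Its lower bound handles all clusters at once and does not involve buckets. Its upper bound handles all edges at once and does not involve clusters. It invokes no outside result.

**The trees covered.** We use only one property of the algorithm's output, stated as $(\ast)$ below. The guarantee therefore holds for every tree with that property, which lets us use a single linked list in the dynamic setting.

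### 3.2 THE ALGORITHM

The algorithm, called BCA by Anonymous (2026), has three steps.

1. *Buckets.* Put each vertex $v$ into the bucket $B_{b(v)}$, where $b(v)\triangleq\lfloor\log_2 d_v\rfloor+1$. Isolated vertices have $b(v)\triangleq-\infty$.
2. *Bucket trees.* Build any HC tree on each non-empty bucket.
3. *Caterpillar.* Start with the tree of the highest bucket. Take the other bucket trees in decreasing order of index, and join each to the current tree under a new root.

Step 3 ensures that the output $T$ has the following property.

> $(\ast)$ For every vertex $r$, the set $U_r\triangleq\{s\in V: b(s)\ge b(r)\}$ is the leaf set of a subtree of $T$.

### 3.3 PROOF OF THEOREM 1

We need one lemma, which is proved directly after the theorem.

**Lemma 1.** *Under Assumption 1, $\ \mathsf{OPT}_G\ge\dfrac{\phi_{\rm in}}{2k}\displaystyle\sum_{r=1}^n r\,d_r$.*

*Proof of Theorem 1.* Let $T$ satisfy $(\ast)$, and charge each edge $\{s,r\}$ with $s<r$ to the vertex $r$. Both endpoints lie in $U_r$, so the edges charged to $r$ cost at most $d_r|U_r|$ in total. The set $U_r$ consists of $1,\dots,r$ and the vertices $s>r$ in the bucket of $r$, and each of the latter satisfies $d_r\le2d_s$. Hence

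$$\mathsf{COST}_G(T)\ \le\ \sum_r d_r|U_r|\ \le\ \sum_r\Bigl(r\,d_r+2\sum_{s>r}d_s\Bigr)\ =\ \sum_r(3r-2)\,d_r\ \le\ 3\sum_r r\,d_r .$$

Lemma 1 now gives the ratio $6k/\phi_{\rm in}$.

As for the running time, one pass over the graph yields the degrees and the buckets. The finite bucket indices lie in an interval of length $O(\log n)$, which we scan in decreasing order, and building the tree takes $n-1$ joins. The total is $O(m+n)$. $\square$

*Proof of Lemma 1.* Let $T$ be any HC tree. For each integer $t\ge0$, let $E_t$ be the set of edges $\{u,v\}$ with $|\mathsf{leaves}(T[u\vee v])|>t$. An edge whose subtree has $\ell$ leaves lies in exactly $E_0,\dots,E_{\ell-1}$, so $\mathsf{COST}_G(T)=\sum_{t\ge0}w(E_t)$. We claim that

$$2\,w(E_t)\ \ge\ \phi_{\rm in}\sum_{r>kt}d_r . \tag{2}$$

For $t=0$ this holds because $2w(E)=\sum_r d_r$ and $\phi_{\rm in}\le1$.

For $t\ge1$, the maximal subtrees with at most $t$ leaves partition $V$, and every edge between two of them lies in $E_t$. They divide each cluster into *pieces* of at most $t$ vertices. Discard one piece of largest volume from each cluster. A remaining piece $P\subseteq S_i$ has $\mathrm{vol}(P)\le\mathrm{vol}(S_i\setminus P)$, since $S_i\setminus P$ contains the discarded piece. Therefore

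$$2\,w(E_t)\ \ge\ \sum_{i=1}^k\ \sum_{\text{remaining }P\subseteq S_i}w(P,S_i\setminus P)\ \ge\ \phi_{\rm in}\sum_{\text{remaining }P}\mathrm{vol}(P)\ \ge\ \phi_{\rm in}\sum_{r>kt}d_r .$$

The first inequality holds because an edge leaves at most two pieces, the second is (1), and the third holds because at most $kt$ vertices were discarded. This proves (2).

Finally, sum (2) over $t\ge0$. The term $d_r$ occurs once for each $t<r/k$, that is, $\lceil r/k\rceil\ge r/k$ times. Thus $2\,\mathsf{COST}_G(T)\ge(\phi_{\rm in}/k)\sum_r r\,d_r$. $\square$

**Remark 1.** Lemma 1 also applies to the degree-sorted tree of Manghiuc & Sun (2021, Algorithm 1). In that tree, every prefix $\{1,\dots,2^j\}$ with $2^j<n$ is the leaf set of a subtree. An edge $\{s,r\}$ with $s<r$ therefore lies in a subtree with at most $2r$ leaves, and the cost is at most $2\sum_r r\,d_r\le(4k/\phi_{\rm in})\,\mathsf{OPT}_G$. For $k=1$, this improves the ratio $O(1/\Phi^4)$ of their Theorem 3 to $4/\Phi$.

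## 4 THE ALGORITHM IN THE FULLY DYNAMIC SETTING

We now recover the dynamic theorem of Anonymous (2026). An *update* inserts or deletes one edge or one isolated vertex, and $n$ denotes an upper bound on the number of vertices. As they observed, an update changes the bucket of at most two vertices.

**Theorem 2.** *After linear-time preprocessing, an HC tree can be maintained in $O(1)$ worst-case time per update with the following guarantee. Whenever the current graph satisfies Assumption 1 with parameters $k'$ and $\phi_{\rm in}$, the tree costs at most $6k'/\phi_{\rm in}$ times the current optimum. The algorithm is not given these parameters.*

*Proof.* Store the degrees, and keep the vertices in a doubly linked list in non-decreasing order of $b(\cdot)$. This list represents an HC tree: the last cell is a leaf, and every other cell is an internal node whose children are its own vertex and the next cell. Every suffix of the list is then the leaf set of a subtree. Each $U_r$ is a suffix, so $(\ast)$ holds, and the proof of Theorem 1 gives the ratio.

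To process an edge update, remove both endpoints from the list, adjust their degrees, and reinsert each at the front of its new bucket. A vertex update is a single insertion or removal. Each of these list operations takes $O(1)$ worst-case time, as detailed in Appendix A. The initial list is built by computing the degrees and inserting the vertices one by one. $\square$

## A OMITTED DETAILS FROM SECTION 4

The list operations use a standard bit-vector technique. Isolated vertices form a prefix of the list, so they are inserted at its head and removed by unlinking. It remains to handle vertices of positive degree.

By the bound on degree ratios, there is a $W=O(\log n)$ such that the finite bucket indices in use always lie among $W$ consecutive integers. This remains true during an edge update, because both removals precede both insertions. Distinct non-empty buckets therefore have distinct indices modulo $W$. For each non-empty $B_j$, we store a pointer to its first cell at position $j\bmod W$ of an array, and mark that position in a $W$-bit vector.

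*Removing $v$ from $B_j$.* If $v$ is the only vertex of $B_j$, clear the pointer and the mark. If it is the first of several, advance the pointer. Then unlink $v$.

*Inserting $v$ into $B_j$.* If the list is empty, or $j$ exceeds the bucket index of its last cell, append $v$. Otherwise find the first marked position in cyclic order, starting from $j\bmod W$ itself. This position belongs to the least $j'\ge j$ with $B_{j'}\neq\emptyset$, and we link $v$ just before the first cell of $B_{j'}$. In both cases, set the pointer of $B_j$ to $v$ and mark its position.

The bit vector occupies $O(1)$ words, and the lowest set bit of a non-zero word $x$ is at position $\log_2\bigl(x\mathbin{\&}(-x)\bigr)$. After masking, the cyclic search thus takes constant time, and so do both operations.
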